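# Under LWE, Efficient Agnostic Learning Does Not Imply Efficient Statistical Query Learning, Even When the Distribution Is Known

Claude

*Autonomous unpublished manuscript*

**Abstract**

Statistical query algorithms can be simulated under classification noise, under malicious errors, and under mixtures of the two. We ask whether the converse holds for the most demanding form of label noise tolerance, agnostic learning. Assuming the polynomial hardness of learning with errors (LWE), we show that it does not. We construct a class which is agnostically learnable in polynomial time over every distribution, yet no polynomial time statistical query algorithm learns it even weakly. The hard distributions are uniform on a subcube, and the algorithm is told which subcube. The same class is efficiently learnable under simultaneous classification noise of rate $\eta$ and malicious errors of any rate up to $(1-\Delta)\varepsilon(1-2\eta)/(1+\varepsilon)$, with polynomial dependence on $1/\Delta$. This is optimal apart from the factor $1-\Delta$. Our lower bound concerns running time, not query complexity alone.

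## 1 Introduction

A theory of learning from faulty data should explain what makes a learning problem able to withstand faults. In Valiant's PAC model [21], the leading explanation has been the statistical query (SQ) model of Kearns [14]. An SQ algorithm sees only approximate averages over the labelled examples. Kearns showed that every such algorithm tolerates classification noise [1] of any rate $\eta<1/2$, at a cost polynomial in $1/(1-2\eta)$. He asked whether efficient noise-tolerant learning is any more powerful than efficient SQ learning.

Decatur [5] showed that one SQ algorithm withstands several kinds of faults at once, among them classification noise, malicious errors [22] and distribution shift. He took this as evidence that statistical queries account for the fault tolerance inherent in a problem. The strongest test of this view is agnostic learning [16], in which both the examples and their labels are arbitrary. If any kind of tolerance to label noise forces a class to have an efficient SQ algorithm, it should be this kind.

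Two earlier separations are closest to our work. Blum, Kalai and Wasserman [2] showed that parities on $\log n\log\log n$ variables, which are not SQ learnable, can be learned in polynomial time at any constant noise rate. Kalai, Mansour and Verbin [13] extended this to agnostic learning with constant accuracy. These algorithms are not polynomial in $1/(1-2\eta)$ or in the inverse of the agnostic accuracy. Feldman [7] showed that lines in a finite plane are learnable with noise in fully polynomial time but are not SQ learnable. Lines become easy for statistical queries once the distribution is known, and he left open whether a fully polynomial separation holds in that setting. Both separations are unconditional. Lower bounds on the running time of SQ algorithms, as opposed to their query complexity, were studied by Feldman and Kanade [8].

In this paper we show, assuming LWE, that a class can be agnostically learnable over every distribution in time polynomial in $n$ and $1/\varepsilon$, while polynomial time SQ algorithms which are given the distribution cannot even learn it weakly.

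We first show how to lock a key one block at a time. Whoever can write a circuit that predicts a block from the later blocks obtains those later blocks, but no efficient algorithm can write such a circuit from the locks alone. The individual locks come from the work of Goyal, Koppula and Waters [11] and of Wichs and Zirdelis [24]. We place them inside the examples, as Bun and Zhandry [4] do with public parameters.

We next construct a keyed function for which *every* sufficiently large labelled set correlated with the function yields such a prediction. This is the main difficulty, since an agnostic adversary knows the key and chooses both the points and the labels. The construction uses secret hash functions with the property that a set which they fail to spread out gives away part of their seed. Deriving a predictor from a failure is in the spirit of Trevisan's analysis of extractors [20].

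This one property gives both halves of the separation. A learner holding labelled examples opens a lock and finds a weak hypothesis. An SQ algorithm cannot ask an informative query, because the query itself would open a lock.

Finally, we return to hybrid noise and show that the class is efficiently learnable up to the information theoretic limit.

## 2 Learning Models

Concepts and hypotheses map $\{0,1\}^n$ to $\{-1,1\}$, and hypotheses are represented by circuits. For a target $f$ and a distribution $D$, the error of $h$ is $\mathrm{err}(h)=\Pr_{x\sim D}[h(x)\ne f(x)]$. We set $\mathrm{sign}(0)=1$. Inner products and norms are sums, not averages.

In Decatur's *classification and malicious* error (CAM) model [5], each call to the oracle $EX^{\eta,\beta}_{\mathrm{CAM}}(f,D)$ has one of three outcomes. With probability $1-\eta-\beta$ it returns $\langle x,f(x)\rangle$ for $x\sim D$. With probability $\eta$ it returns $\langle x,-f(x)\rangle$ for $x\sim D$. With probability $\beta$ an unbounded adversary, who knows the history of the run, chooses the labelled example. The learner knows a bound $\eta_b$ with $\eta\le\eta_b<1/2$ and must achieve error at most $\varepsilon$ with probability $1-\delta$.

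In the *agnostic* model [16], labelled examples come from an arbitrary distribution. The learner must misclassify with probability at most $\varepsilon$ more than the best member of the class. We will establish a worst-case form of this guarantee. A class $\mathcal F=\bigcup_n\mathcal F_n$ admits *efficient disagreement minimization* if some algorithm, given $\varepsilon$ and any $m$ labelled examples, runs in time $\mathrm{poly}(n,m,1/\varepsilon)$ and outputs a circuit such that:

1. its size is $\mathrm{poly}(n,1/\varepsilon)$, independent of $m$; and
2. it disagrees with at most $\varepsilon m$ more of the examples than the best $f\in\mathcal F_n$ does.

By Hoeffding's inequality and a union bound over circuits of this size, such a class is agnostically learnable in time $\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$.

In the *SQ* model [14], the learner submits a circuit $\chi(x,y)\in\{0,1\}$ and a tolerance $\tau$. The oracle may return any number within $\tau$ of $P_\chi=\mathbf E_{x\sim D}\,\chi(x,f(x))$. We also give the learner a description of $D$, from which it can draw its own unlabelled examples.

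By "LWE" we mean that the learning with errors problem [18], with subexponential modulus-to-noise ratio, is hard for polynomial size circuits. We use only the following two consequences. In both, $\lambda$ is the security parameter, and every algorithm runs in time polynomial in the total length of its input. Security holds against polynomial size circuits whenever the other parameters are polynomial in $\lambda$.

**Leveled homomorphic encryption** [3, 9]. There is a semantically secure public key scheme whose keys are generated from $1^\lambda$ and $1^d$. From an encryption of $s$ and any circuit $C$ of depth at most $d$, a deterministic public algorithm computes a ciphertext which decrypts to $C(s)$. Per output bit, this ciphertext and its decryption circuit have size $\mathrm{poly}(\lambda,d)$. We truncate the noise distribution, so that decryption never fails.

**Lockable obfuscation** [10, 11, 24]. Given a circuit $B$ with $\lambda$ output bits, a value $\alpha\in\{0,1\}^\lambda$ and a string $s$, one can compute a program $\mathrm{Obf}(B,\alpha,s)$ which outputs $s$ on every input $x$ with $B(x)=\alpha$. If $\alpha$ is uniform and otherwise undisclosed, the program is indistinguishable from one simulated from $\lambda$ and the sizes of $B$ and $s$. This holds even for an observer who knows $B$ and $s$.

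## 3 Agnostic Learning *without* Statistical Queries

We first state the separation. We then build the locks, the keyed function and the class, and finally prove the upper and lower bounds.

**Theorem 1** *Assume LWE. There is a class $\mathcal F$ of functions computed by polynomial size circuits with the following properties.*

*(a) $\mathcal F$ admits efficient disagreement minimization. In particular, it is agnostically learnable over every distribution in time $\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$.*

*(b) Fix a constant $c$ and a randomized SQ algorithm with running time at most $n^c$ and tolerance at least $n^{-c}$. For infinitely many $n$ there are a target $f\in\mathcal F_n$, a distribution $D$ uniform on a subcube, and a valid oracle, such that the algorithm, although given $D$, achieves error at most $1/2-n^{-c}$ with probability at most $n^{-c}$.*

**Note:** The subcube depends on the target, since its fixed coordinates hold the locks. An algorithm with unbounded time could break them, so the restriction on running time in (b) is essential.

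### 3.1 Locking a Key Block by Block

Fix a depth bound $d$. For $\alpha\in\{0,1\}^\lambda$ and a string $s$, generate fresh encryption keys and set
$$\mathrm{Lock}(\alpha,s)=\big(pk,\ \mathrm{Enc}_{pk}(s),\ \mathrm{Obf}(\mathrm{Dec}_{sk},\alpha,s)\big).$$
Here $\mathrm{Dec}_{sk}$ decrypts $\lambda$ evaluated bits. For a lock $\Lambda$ and a circuit $C$, the procedure $\mathrm{Open}(\Lambda,C)$ evaluates $C$ homomorphically and runs the obfuscated program on the result. Obfuscating a decryption circuit in this way is an idea from [11, 24].

A *dummy* lock has a simulated program and an encryption of zeros. When $\alpha$ is uniform and undisclosed, a lock is indistinguishable from a dummy, even given $s$. To see this, first simulate the program, which removes $sk$, and then apply semantic security.

For a key $k=(k_1,\dots,k_{L+2})$ made of $\lambda$-bit blocks, write $k_{>i}$ for the blocks after $k_i$. A circuit $C$ *predicts* block $i$ if $C(k_{>i})=k_i$.

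**Lemma 2** *Let $\Lambda_i=\mathrm{Lock}(k_i,k_{>i})$ for $i\le L$.*

*(a) If $C$ has depth at most $d$ and predicts block $i$, then $\mathrm{Open}(\Lambda_i,C)=k_{>i}$.*

*(b) Suppose $k$ is uniform and $L,d\le\mathrm{poly}(\lambda)$. A polynomial size adversary given $\Lambda_1,\dots,\Lambda_L$ outputs an index $i\le L$ and a circuit predicting block $i$ with only negligible probability.*

**Proof:** Part (a) is the correctness of the two primitives.

For (b), fix $i$ and replace $\Lambda_1,\dots,\Lambda_{i-1}$ by dummies, in that order. When $\Lambda_j$ is replaced, $k_j$ is used nowhere else. Indeed, the earlier locks are already dummies, while the later locks and the test of whether $C$ predicts block $i$ depend only on $k_{>j}$. So the probability of predicting block $i$ changes negligibly.

Now consider the following test of $\Lambda_i$ by an observer who knows $k_{>i}$. Generate the other locks, run the adversary, and compute $\alpha'=C(k_{>i})$. Accept if opening $\Lambda_i$ with the constant circuit $\alpha'$ returns $k_{>i}$.

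A real lock is accepted whenever the adversary succeeds. A dummy is independent of $k_{>i}$, which has at least $2\lambda$ bits, and the constant circuits extract at most $2^\lambda$ strings from it. It is therefore accepted with probability at most $2^{-\lambda}$. Hence the adversary succeeds with negligible probability. □

### 3.2 Codes and Splitters

Throughout, $\lambda$ exceeds a sufficiently large absolute constant. We need a code which can be decoded from any well correlated vector.

**Lemma 3** *There are an absolute constant $a\in(0,1)$ and a polynomial time code $E:\{0,1\}^\lambda\to\{-1,1\}^N$, with $\lambda\le N=2^b\le\mathrm{poly}(\lambda)$, having the following property. Given a rational vector $V$, a deterministic polynomial time decoder outputs a list containing every $\alpha$ with*
$$|\langle V,E(\alpha)\rangle|>N^{1/2-a}\|V\|_2 .$$

**Proof:** A Reed–Solomon code concatenated with a Hadamard code gives $N=2^b\le\lambda^{c_0}$, for an absolute constant $c_0$, together with a polynomial time algorithm which, given $y\in\{-1,1\}^N$, lists all $\alpha$ with $\langle y,E(\alpha)\rangle\ge N/\lambda$ [19]. The field has polynomial size, so the algorithm can be taken to be deterministic. Let $a=1/(3c_0)$, so that $4/\sqrt\lambda\le N^{-a}$.

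For $e=E(\alpha)$ we have
$$\langle V,e\rangle=\int_0^\infty\Big(\sum_{V_i>\theta}e_i-\sum_{V_i<-\theta}e_i\Big)\,d\theta .$$
Each sum has at most $\|V\|_2^2/\theta^2$ terms. If all the sums were at most $N/\lambda$ in absolute value, then
$$|\langle V,e\rangle|\le2\int_0^\infty\min\Big(\frac N\lambda,\frac{\|V\|_2^2}{\theta^2}\Big)d\theta=4\sqrt{N/\lambda}\,\|V\|_2 ,$$
contrary to the hypothesis. So one of the $O(N)$ level sets $I$ has $|\sum_{i\in I}e_i|>N/\lambda$. The indicator $\mathbf 1_I$ is the average of the sign vectors $\mathbf 1$ and $2\cdot\mathbf 1_I-\mathbf 1$. It suffices to list decode these vectors and their negations, for every level set. □

A pair $(\lambda,w)$ determines the numbers $q=N^w$ and $\ell=wb=\log_2q$. We call the pair *admissible* if $w\ge5$ and $\ell<N$, and we consider only admissible pairs. Exponents hidden in $\mathrm{poly}(q)$ never depend on $w$.

Given vectors $z_1,\dots,z_q\in\{-1,1\}^N$, the *splitter* with seed $\sigma\in\{0,1\}^\lambda$ is
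$$s_\sigma(j)=\mathrm{sign}\langle z_j,E(\sigma)\rangle,\qquad j\in[q].$$
We show that any large set which is split unevenly reveals $\sigma$. The underlying fact is that a few moments control the bias of a majority, as in [6, 23].

Choose absolute constants $r_0$ and $\delta_0>0$ with the following property. If the first $r_0$ moments of a random variable $Z$ are within $\delta_0$ of those of a standard Gaussian, then $\mathrm{sign}(Z)$ takes each value with probability at most $2^{a-1}$. Such constants exist because $2^{a-1}>1/2$, and convergence of all moments to the Gaussian moments implies convergence in distribution. Put $J=N^{r_0}$.

Let $z^{[r]}$ be the vector indexed by $[N]^r$ whose entry at $(i_1,\dots,i_r)$ is the product of these coordinates of $z$ if the indices are distinct, and zero otherwise. For $A\subseteq[q]$ define
$$W_r(A)=\frac1{|A|}\sum_{j\in A}z_j^{[r]}.$$
Call $z=(z_1,\dots,z_q)$ *good* if $\|W_r(A)\|_2\le N^{a/2}$ whenever $1\le r\le r_0$ and $|A|\ge J^2$.

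**Lemma 4** *For each fixed $w$ and all sufficiently large $\lambda$, a good $z$ exists.*

**Proof:** Choose the $z_j$ independently and uniformly. For each $r\le r_0$, take a $1/2$-net of the unit sphere in dimension $N^r$ with at most $5^J$ points.

For $U$ in the net, $Q(z_j)=\langle U,z_j^{[r]}\rangle$ is a multilinear polynomial of degree $r$ with $\mathbf EQ^2\le r!$ and $|Q|\le J$. The hypercontractive inequality [17] gives $\mathbf EQ^{2v}\le(2v-1)^{rv}(\mathbf EQ^2)^v$. Taking $v=\lceil(w+1)/a\rceil$ and applying Markov's inequality, for large $\lambda$ we get
$$\Pr\big[|Q(z_j)|>N^{a/2}/4\big]\le\frac1{20q}.$$
The probability that this event occurs for $J$ or more indices $j$ is at most $20^{-J}$. Since $r_05^J20^{-J}<1$, some $z$ has fewer than $J$ such indices for every $r$ and $U$.

For this $z$ and any $|A|\ge J^2$, we have $\langle U,W_r(A)\rangle\le N^{a/2}/4+1\le N^{a/2}/2$. The norm of $W_r(A)$ is at most twice the maximum over the net. □

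**Lemma 5** *Let $z$ be good and $|A|\ge J^2$. From $z$ and $A$ one can compute, in time $\mathrm{poly}(q)$, a list containing every $\sigma$ for which $s_\sigma$ takes one value on more than $2^{a-1}|A|$ elements of $A$.*

**Proof:** Fix such a $\sigma$, let $e=E(\sigma)$, and draw $j$ uniformly from $A$. Put $Z_0=1$ and $Z_r=N^{-r/2}\langle z_j^{[r]},e^{\otimes r}\rangle$. Then $s_\sigma(j)=\mathrm{sign}(Z_1)$. Expanding the product $Z_1Z_r$ gives
$$Z_{r+1}=Z_1Z_r-r\Big(1-\frac{r-1}N\Big)Z_{r-1}.$$
Thus $Z_r$ is a monic polynomial in $Z_1$ whose coefficients tend to those of the $r$th Hermite polynomial as $N\to\infty$.

If $|\mathbf EZ_r|\le N^{-a/2}$ for all $1\le r\le r_0$, then, $N$ being large, the first $r_0$ moments of $Z_1$ are within $\delta_0$ of the Gaussian moments. This contradicts the choice of $\sigma$. So for some $r\le r_0$,
$$|\langle W_r(A),e^{\otimes r}\rangle|>N^{r/2-a/2}.$$

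Cut $W_r(A)$ into $N^{r-1}$ vectors $V$ of length $N$ by fixing all indices but the last. If each satisfied $|\langle V,e\rangle|\le N^{1/2-a}\|V\|_2$, then Cauchy–Schwarz and goodness would bound the left side by
$$N^{1/2-a}\cdot N^{(r-1)/2}\cdot N^{a/2}=N^{r/2-a/2}.$$
Hence decoding all of these vectors by Lemma 3, for every $r\le r_0$, finds $\sigma$. □

### 3.3 Tables Which Give Away Their Keys

We use the following notation twice. Let $M$ be a real function on $Y^w$, and let $e_1,\dots,e_w:Y\to\{-1,1\}$. Define the *contractions*
$$M_t(y_1,\dots,y_t)=\sum_{y_{t+1},\dots,y_w}M(y)\prod_{i>t}e_i(y_i),\qquad 0\le t\le w.$$
Thus $M_w=M$, and $M_0$ is the inner product of $M$ with the product of the $e_i$. Observe that $M_t$ does not depend on $e_1,\dots,e_t$.

A *row* of $M_t$ is a vector $V$ obtained by fixing $y_1,\dots,y_{t-1}$. The entries of $M_{t-1}$ are the numbers $\langle V,e_t\rangle$. Therefore, for any $r\ge1$ and $\kappa>0$,
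$$|\langle V,e_t\rangle|\le\kappa\|V\|_r\ \text{ for all rows }V\quad\Longrightarrow\quad\|M_{t-1}\|_r\le\kappa\|M_t\|_r .\tag{1}$$

A *table key* is a sequence of $w+\ell$ blocks, in the order
$$\alpha_1,\ \dots,\ \alpha_w,\ \sigma_\ell,\ \dots,\ \sigma_1 .$$
For $j\in[q]$, divide the $\ell$ bits $s_{\sigma_1}(j),\dots,s_{\sigma_\ell}(j)$ into $w$ consecutive groups of $b$ bits. Read these as digits $H_1(j),\dots,H_w(j)\in[N]$. The *table* of the key is the vector $g\in\{-1,1\}^q$ given by
$$g(j)=\prod_{u=1}^wE(\alpha_u)_{H_u(j)} .$$
Define $p$ and $K$ by
$$1/p=1-a/2,\qquad K=N^{r_0+2}.$$
It is crucial that $p>1$ is an absolute constant and that $K^w=q^{r_0+2}$ is a fixed power of $q$.

**Lemma 6** *Let $z$ be good. There is a deterministic algorithm which takes $z$, a vector $V\in\mathbb Z^q$, a position in a table key, and the blocks after that position, and outputs a list of guesses for the block at that position. Its running time is polynomial in $q$ and the bit length of $V$. For every table key and every $V$ with*
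$$|\langle V,g\rangle|>K\|V\|_p ,$$
*at least one block of the key appears on its list.*

**Proof:** Rank the coordinates by decreasing $|V_j|$, starting from rank 1. For $0\le i\le\ell$, let $I_i$ consist of the coordinates whose rank lies in $[2^i,2^{i+1})$. Then $|I_i|\le2^i$, and $|V_j|\le2^{-i/p}\|V\|_p$ on $I_i$.

The algorithm does the following for each of these sets $I$.

- To guess $\sigma_v$, it partitions $I$ into *cells* according to the values of $s_{\sigma_1},\dots,s_{\sigma_{v-1}}$. It applies Lemma 5 to every cell of size at least $J^2$.
- To guess $\alpha_u$, it defines $M$ on $[N]^w$ by $M(y)=\sum_{j\in I,\,H(j)=y}V_j$. It forms the contraction $M_u$ using $E(\alpha_{u+1}),\dots,E(\alpha_w)$ and applies Lemma 3 to every row.

In both cases only later blocks of the key are used.

Suppose that no block appears on its list. Fix $I$, and let $\mu=\max_{j\in I}|V_j|$ and $u=\lfloor\log_N|I|\rfloor\le w$.

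By Lemma 5, each splitter cuts every current cell of size at least $J^2$ into parts of relative size at most $2^{a-1}$. So after the first $ub$ splitters, every cell has size at most
$$\max\big(J^2,\ N^{-(1-a)u}|I|\big)\le J^2N^{-(1-a)u}|I| .$$
Each entry of $M_u$ is a signed sum of the $V_j$ over one such cell. The cell sizes add up to $|I|$, and therefore
$$\|M_u\|_2\le\mu\,J\,N^{-(1-a)u/2}\,|I| .$$

Since no $\alpha$ block was guessed, Lemma 3 and (1) give $|M_0|\le N^{(1/2-a)u}\|M_u\|_2$. Using $N^u>|I|/N$,
$$\Big|\sum_{j\in I}V_j\,g(j)\Big|=|M_0|\le\mu JN^{-au/2}|I|\le JN\mu\,|I|^{1/p}\le JN\|V\|_p .$$
Summing over the $\ell+1\le N$ sets $I$ gives $|\langle V,g\rangle|\le K\|V\|_p$. □

### 3.4 The Class

A *key* $k$ consists of $w$ table keys, which we call levels $1,\dots,w$, followed by two spare blocks. It has $L+2$ blocks, where $L=w(w+\ell)$. By admissibility, $k$ has at most $q$ bits and $q^w<2^q$. Let $g_t$ be the table of level $t$, and define
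$$G_k(x_1,\dots,x_w)=\prod_{t=1}^wg_t(x_t),\qquad x\in[q]^w .$$
From here on, contractions are taken with respect to $g_1,\dots,g_w$.

**Lemma 7** *There is a depth bound $d=\mathrm{poly}(q)$ for which the following holds. Let $z$ be good, and let $M:[q]^w\to\mathbb Z$ satisfy $\|M\|_1<2^q$. From $z$ and the nonzero entries of $M$, one can construct a list of circuits of depth at most $d$ for each $i\le L$, in time polynomial in $q$ and the number of these entries. For every key $k$ and every level $t$, either some listed circuit predicts its block in level $t$, or*
$$\|M_{t-1}\|_p\le K\|M_t\|_p .$$

In the first case we say that $M$ *betrays* level $t$.

**Proof:** Let block $i$ belong to level $t$. We build one circuit for each prefix $(x_1,\dots,x_{t-1})$ occurring in the support of $M$ and each position in the list of Lemma 6.

On input $k_{>i}$, the circuit computes the tables $g_{t+1},\dots,g_w$ and then the row of $M_t$ with the given prefix. It runs the algorithm of Lemma 6 on this row and outputs the guess in the given position.

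The terms of the row are computed in parallel and added in a binary tree of depth at most $\log_2(q^w)\le q$. All the integers involved have $O(q)$ bits. The remaining steps take time $\mathrm{poly}(q)$, so the total depth is $\mathrm{poly}(q)$.

If no circuit for level $t$ succeeds, then by Lemma 6 every row $V$ of $M_t$ satisfies $|\langle V,g_t\rangle|\le K\|V\|_p$. Now apply (1). □

A *tag* for $k$ is a self-delimiting encoding of
$$T=(1^\lambda,\ 1^q,\ z,\ \Lambda_1,\dots,\Lambda_L),$$
where $z$ is good and $\Lambda_i$ is any possible output of $\mathrm{Lock}(k_i,k_{>i})$ with the depth bound of Lemma 7. We pad tags so that their length depends only on $(\lambda,w)$. Let $n=|T|+w\ell$. Then $q\le n\le q^{c_1}$ for an absolute constant $c_1$.

The concept $f_{T,k}$ takes the value $G_k(x)$ on the example $(T,x)$. It takes the value $-1$ on every example which does not begin with $T$. The class $\mathcal F_n$ consists of all such concepts on $n$ bits, over all admissible $(\lambda,w)$. Each is computed by a circuit of size $\mathrm{poly}(n)$.

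### 3.5 Minimizing Disagreements

We first find weak hypotheses and then boost them.

**Lemma 8** *There are an absolute constant $c_2$ and an algorithm with the following behavior. Given a positive integer $R$ and the nonzero entries of a function $M:\{0,1\}^n\to\mathbb Z$ with $\|M\|_1\le R$, it runs in time $\mathrm{poly}(n,R)$ and outputs a $\{-1,0,1\}$-valued circuit $h$ of size $\mathrm{poly}(n)$. For every $\varepsilon\in(0,1)$, if some $f\in\mathcal F_n$ has $\langle M,f\rangle\ge\varepsilon R$, then $\langle M,h\rangle\ge(\varepsilon/n)^{c_2}R$.*

**Proof:** The algorithm forms polynomially many candidates and returns the one maximizing $\langle M,h\rangle$. One candidate is the constant $-1$. The others are formed separately for each string $T$ which has the format of a tag and begins an example in the support of $M$. Computations which exceed the time bound for a genuine tag are abandoned.

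For each such $T$, one candidate is $0$ on the examples beginning with $T$ and $-1$ elsewhere. The remaining candidates vanish on examples not beginning with $T$. To describe them, write $M$ also for the restriction $x\mapsto M(T,x)$.

If $R\ge2^q$, we include $G_{k'}$ for every key $k'$. Otherwise we run $\mathrm{Open}(\Lambda_i,C)$ for every $i$ and every circuit $C$ on the $i$th list of Lemma 7. If block $i$ lies in level $t$ and the result has the length of $k_{>i}$, we read from it tables $g'_{t+1},\dots,g'_w$. For each prefix $\pi$ of length $t$ in the support of $M$, we include
$$x\ \mapsto\ \pm\,\mathbf 1\big[(x_1,\dots,x_t)=\pi\big]\prod_{j>t}g'_j(x_j).\tag{2}$$
For $t=w$ these candidates need no tables, and we always include them.

Now suppose $\langle M,f_{T,k}\rangle\ge\varepsilon R$. If the examples not beginning with $T$ contribute at least $\varepsilon R/2$, then one of the first two kinds of candidate suffices. Otherwise the restriction satisfies $M_0=\langle M,G_k\rangle\ge\varepsilon R/2$. This settles the case $R\ge2^q$.

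In the remaining case, let $t$ be the first level which $M$ betrays, or $t=w$ if there is none. By Lemma 2(a), the candidates (2) for this $t$ are formed with the true tables. Apply Lemma 7 at the levels before $t$. At level $t$, apply (1) with the trivial bound $|\langle V,g_t\rangle|\le q\|V\|_p$. Since $\|M_t\|_1\le R$,
$$\frac{\varepsilon R}2\ \le\ qK^w\|M_t\|_p\ \le\ q^{r_0+3}R^{1-a/2}\|M_t\|_\infty^{a/2}.$$
So some prefix $\pi$ has
$$|M_t(\pi)|\ge R\Big(\frac{\varepsilon}{2q^{r_0+3}}\Big)^{2/a}.$$
The inner products of $M$ with the two candidates (2) for $\pi$ are $\pm M_t(\pi)$. As $q\le n$, the lemma follows. □

**Proof of Theorem 1(a):** We run the agnostic boosting method of Kalai and Kanade [12] on the given examples $\langle x_i,y_i\rangle$, $i\le m$.

Let $\rho=1/\lceil(n/\varepsilon)^{c_2}\rceil$, where we may assume $c_2\ge1$, so that $\rho\le\varepsilon$. Let $\mathrm{clip}$ denote truncation to $[0,1]$. We maintain a function $F$, initially zero, whose values are multiples of $\rho$. In each round, set
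$$v_i=y_i\,\mathrm{clip}\big(1-y_iF(x_i)\big).$$
Apply Lemma 8 to $M(x)=\sum_{i:x_i=x}v_i/\rho$ with $R=m/\rho$. If either its output or $-\mathrm{sign}(F)$ is a function $h$ with $\sum_iv_ih(x_i)\ge\rho m$, replace $F$ by $F+\rho h$. Otherwise stop and output $h^*=\mathrm{sign}(F)$.

Let $\psi(s)=\int_s^\infty\mathrm{clip}(1-s')\,ds'$. The average of $\psi(y_iF(x_i))$ is nonnegative and starts at $1/2$. Since $\psi'$ is 1-Lipschitz, each update lowers this average by at least $\rho^2-\rho^2/2$. There are thus at most $\rho^{-2}$ updates, and $h^*$ has a circuit of size $\mathrm{poly}(n,1/\varepsilon)$.

On termination, $\sum_iv_ih^*(x_i)>-\rho m$. By Lemma 8, also $\sum_iv_if(x_i)<\varepsilon m$ for every $f\in\mathcal F_n$. Moreover, for each $i$,
$$y_i\big(f(x_i)-h^*(x_i)\big)\le v_i\big(f(x_i)-h^*(x_i)\big).$$
If $h^*(x_i)\ne y_i$, this holds because $v_i=y_i$. Otherwise the left side is nonpositive, and the right side is the left side times a number in $[0,1]$.

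The number of disagreements of $h^*$ minus that of $f$ is half the sum of the left sides. It is therefore less than $(\varepsilon+\rho)m/2\le\varepsilon m$. □

### 3.6 Hardness for Statistical Queries

**Proof of Theorem 1(b):** Fix a constant $w\ge5$ with $aw/2-(r_0+2)\ge c\,c_1$, and let $\lambda$ grow. Then $(\lambda,w)$ is admissible, and $n$, $d$, $L$ and $q^w$ are all polynomial in $\lambda$. Fix a good $z$ by Lemma 4. Choose $k$ uniformly and generate its tag $T$ at random. Let the target be $f_{T,k}$, and let $D$ be uniform on the subcube of examples beginning with $T$.

Suppose that $M:[q]^w\to\{-1,0,1\}$ betrays no level. Applying Lemma 7 at every level,
$$\big|\mathbf E_x[M(x)G_k(x)]\big|=\frac{|M_0|}{q^w}\le\frac{K^wq^{w/p}}{q^w}=q^{r_0+2-aw/2}\le n^{-c}.\tag{3}$$

For a query $\chi$, let $M^\chi(x)=\chi((T,x),1)-\chi((T,x),-1)$. Let $P^0_\chi$ be the mean of $\chi$ when the example is drawn from $D$ and the label is an independent fair coin. Then
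$$P_\chi=P^0_\chi+\tfrac12\,\mathbf E_x[M^\chi(x)G_k(x)].$$
Our oracle answers $P^0_\chi$ whenever this is within the tolerance, and $P_\chi$ otherwise.

Consider the following adversary against Lemma 2(b). Given the locks, it forms $T$ and runs the SQ algorithm for at most $n^c$ steps, answering every query with $P^0_\chi$. It tabulates each function $M^\chi$, as well as the restriction of the final hypothesis to the subcube. It applies Lemma 7 to all of these functions and outputs one of the resulting circuits, with its index, at random.

This takes time $\mathrm{poly}(\lambda)$, because the subcube has $q^w$ points. There are only $\mathrm{poly}(\lambda)$ circuits. By Lemma 2(b), the probability that any tabulated function betrays any level is therefore negligible.

If none does, then by (3) every answer $P^0_\chi$ is within the tolerance. The adversary's run then coincides with the run against our oracle. By (3) again, the hypothesis has error at least $1/2-n^{-c}/2$.

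So the algorithm achieves error at most $1/2-n^{-c}$ with negligible probability over $k$, $T$ and its own coins. For large $\lambda$ this probability is below $n^{-c}$, and averaging gives a fixed target with the same bound. □

## 4 Hybrid Noise Models

Decatur's simulation turns an SQ algorithm of tolerance $\tau$ into a CAM learner for $\beta=\Theta(\tau(1-2\eta))$. The class $\mathcal F$ has no efficient SQ algorithm to simulate. We show that it nevertheless tolerates essentially as much hybrid noise as any nontrivial class can.

### 4.1 Classification Noise with Malicious Errors

**Corollary 9** *Assume LWE, and let $\Delta\in(0,1)$. The class $\mathcal F$ of Theorem 1 is learnable from $EX^{\eta,\beta}_{\mathrm{CAM}}$, over every distribution, for all $\eta\le\eta_b<1/2$ and*
$$\beta\le(1-\Delta)\,\frac{\varepsilon(1-2\eta)}{1+\varepsilon}.$$
*The running time is polynomial in $n$, $1/\varepsilon$, $1/(1-2\eta_b)$, $1/\Delta$ and $\log(1/\delta)$.*

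**Proof:** Let $\xi=\Delta\varepsilon(1-2\eta_b)/2$. Draw $m$ examples and minimize disagreements with accuracy $\xi$.

For a fixed circuit $h$, give each call to the oracle a score. If the adversary plays, the score is $-1$. Otherwise it is $y(f(x)-h(x))/2$, where $\langle x,y\rangle$ is the example returned. The scores are independent and do not depend on the adversary's choices. Their mean is $(1-2\eta-\beta)\,\mathrm{err}(h)-\beta$. Their sum is at most the number of disagreements of $h$ minus that of $f$.

Take $m=\mathrm{poly}(n,1/\xi,\log(1/\delta))$. With probability $1-\delta$, the average score is within $\xi$ of its mean for every circuit of the size that the algorithm can output. The output $h$ has average score at most $\xi$, so
$$(1-2\eta-\beta)\,\mathrm{err}(h)\le\beta+2\xi\le\varepsilon(1-2\eta-\beta).$$
The last inequality follows from the bound on $\beta$. □

**Note:** The learner works over every distribution. If, in addition, the testing distribution is at total variation distance $\zeta$ from the training distribution, the testing error is at most $\varepsilon+\zeta$. The corollary thus extends to the hybrid model with distribution shift of [5]. We make no claim about attribute noise.

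### 4.2 Optimality of the Tolerance

The matching bound is the argument of Kearns and Li [15] with classification noise added.

**Theorem 10** *Suppose a class contains two concepts which agree at some point and differ at another. If $\beta\ge\varepsilon(1-2\eta)/(1+\varepsilon)$, then no CAM learner, efficient or not, achieves error less than $\varepsilon$ with probability greater than $1/2$ for every target and distribution.*

**Proof:** The adversary can return clean examples on some of its turns, so we may assume equality, that is, $\beta=\varepsilon(1-2\eta-\beta)$. Put mass $\varepsilon$ on a point $x$ where the two concepts differ, and the remaining mass on a point where they agree. Let the adversary always return $x$ with the wrong label.

The correct label of $x$ then appears with probability $\varepsilon(1-\eta-\beta)$, and the wrong label with probability $\varepsilon\eta+\beta$. These are equal, so the two targets give identical oracles. For one of them, the hypothesis is wrong on $x$ with probability at least $1/2$. □

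Under LWE, then, neither agnostic learnability nor optimal tolerance to hybrid noise guarantees an efficient SQ algorithm, even for a known distribution. The corresponding question about query complexity is not settled here. We do not know whether a class which needs superpolynomially many queries under a known distribution can be learned with classification noise in time polynomial in $n$, $1/\varepsilon$ and $1/(1-2\eta)$.
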